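# The Price of Sharing a Sample: Regret Bounds of Concurrent Thompson Sampling without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ agents that pool their data while running Thompson sampling (TS) for $T$ steps in copies of one communicating MDP with $S$ states, $A$ actions and diameter at most $D$. The usual argument for TS in this setting is that independent posterior samples diversify the team. Existing regret bounds do not reflect this, since they state the same leading term when all agents share one sample.

We show that without resets, diversity does affect the leading term. Suppose that every fresh posterior sample must be followed, for at least one step, by at least $b$ agents. For $S\ge8$, $A\ge4$ and any $b\le n$ and $T$, we construct a prior with independent Beta transition probabilities and diameter $O(\log S)$ under which every resampling schedule, however adaptive, has total Bayesian regret $\Omega(\min\{nT,\sqrt{bSAnT}\})$. For $b=n$, the resulting per-agent bound does not decrease with $n$. Hence the two infinite-horizon Bayesian bounds of Chen et al. (2022) fail for their algorithm as printed, and no other choice of epochs restores them. We also give a schedule with a matching bound under every prior. For $S\ge32$, $A\ge4$, $D\ge4\log_2S$ and $T\ge DSA\max\{n,S^2\}$, the regret of the best schedule under the worst prior is $\tilde\Theta(\sqrt{(b+D)SAnT})$.

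## 1 Introduction

A concurrent reinforcement learning system consists of many agents that act in separate copies of an environment and learn from their combined experience. A fleet of vehicles and a bank of recommendation servers are typical examples. Such systems often run without resets. Planning is also expensive, so it is tempting to compute one policy centrally and send it to many agents.

For optimistic algorithms this economy is compatible with a speedup. Agarwal, Ganguly and Aggarwal [2] run a parallel version of UCRL2 [11] in which all agents follow one policy, and the leading term of their total regret bound is $\tilde O(DS\sqrt{AnT})$. Lancewicki, Rosenberg and Mansour [12] study a model in which a common policy is wasteful, because agents that act alike observe identical outcomes. That obstacle is absent when transitions are independent across agents, as they are here.

For Thompson sampling, also called posterior sampling (PSRL), Dimakopoulou and Van Roy [8] argued through examples that a team needs both diversity and commitment. Chen et al. [7] then stated the first regret bounds for concurrent PSRL, motivated by the diversity of independent samples. Their finite-horizon analysis uses only the marginal law of each sample, so it reads the same when the samples coincide. In bandits, too, a shared sample is known to give the full speedup [4, Theorem C.4].

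For the infinite horizon, [7] claims total Bayesian regret $\tilde O(DS\sqrt{AnT})$ under general priors and $\tilde O(D\sqrt{SAnT})$ under Dirichlet priors. The text speaks of independent samples, but the pseudocode (Algorithm 2) draws one MDP per epoch for the whole team.

Deciding when to resample is delicate even for one agent. Osband and Van Roy [15] found a gap in the analysis of doubling epochs in [1], and schedules with $\tilde O(\sqrt T)$ Bayesian regret were later given in [16, 18]. One might therefore expect that a well-chosen schedule makes a shared sample as good as independent ones. We show that no schedule does, and we determine the loss.

### 1.1 Our Contributions

We call a posterior sampling scheme *$b$-shared* if every fresh sample is executed by at least $b$ agents for at least one step. The scheme may choose the resampling times and the groups in any way, using the prior, the data and all earlier samples. Independent sampling has $b=1$, and Algorithm 2 of [7] has $b=n$.

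Our main result, Theorem 3.1, is a lower bound of $\Omega(\min\{nT,\sqrt{bSAnT}\})$ for every $b$-shared scheme, whenever $S\ge8$ and $A\ge4$. The hard prior depends on $b$, $n$ and $T$, as is usual for worst-case bounds. The bound survives planning errors up to a small constant times $1/\sqrt{nT}$. To our knowledge, it is the first proof that concurrent TS needs independent samples to attain the optimal leading term when the agents' transitions are independent.

Theorem 4.1 gives a $b$-shared scheme with regret $\tilde O(\sqrt{(b+D)SAnT}+nDSA+DS^2A)$ under every prior on MDPs of diameter at most $D$. For $b=1$, its leading term is smaller than the general-prior bounds in [2, 7] by a factor $\sqrt{DS}$. For a single agent, the rate $\sqrt{DSAT}$ was known for optimistic algorithms [19, 6], and Goo and Hong [10] proved the finite-horizon counterpart for PSRL under arbitrary priors.

For long horizons, and under the size conditions of Corollary 4.1, the optimal per-agent regret is therefore
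$$\tilde\Theta\Big(\sqrt{DSAT/n_{\rm eff}}\Big),\qquad n_{\rm eff}=\min\{n,\ Dn/b\}.$$
Thus a group that shares a sample is worth at most about $D$ agents, however large it is.

## 2 Problem Formulation

### 2.1 Infinite-Horizon Setting

We use the model of [7]. The rewards $r(s,a)\in[0,1]$ and the initial states are known. The true MDP $M^*$ is drawn from a known prior $\phi$. At step $t$, agent $p$ plays $a_t^p$ in state $s_t^p$ and moves according to $P^*(s_t^p,a_t^p)$, independently of the other agents.

**Definition 2.1.** The diameter of an MDP is the maximum, over pairs of distinct states, of the least expected time needed to travel from the first to the second. We write $\Phi(S,A,D)$ for the set of priors on MDPs with at most $S$ states, $A$ actions and diameter at most $D$, where $D\ge1$.

**Lemma 2.1.** (Optimality equation [17], [5, Theorem 4]). If $M$ has diameter at most $D$, its optimal gain $\lambda(M)$ is the same from every state. Moreover, there is a function $h_M$ with values in $[0,D]$ such that
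$$\Delta_M(s,a):=\lambda(M)+h_M(s)-r(s,a)-P_M(s,a)h_M$$
satisfies $\min_a\Delta_M(s,a)=0$ for every $s$.

We fix any measurable choice of $h_M$ and of a policy $\pi_M$ with $\Delta_M(s,\pi_M(s))=0$ for all $s$. This is the property of the planner that the analysis in [7] uses. With $\lambda^*=\lambda(M^*)$, the total Bayesian regret is
$$\mathrm{BayesRegret}(T,n,\phi)=\mathbb E\Big[nT\lambda^*-\sum_{p=1}^n\sum_{t=1}^Tr(s_t^p,a_t^p)\Big].$$

### 2.2 Shared Sampling Schemes

Let $\mathcal H_t$ be the history just before the samples of step $t$ are drawn. It contains all observed transitions, all earlier samples and the scheme's own coin flips.

**Definition 2.2.** Let $1\le b\le n$. A *$b$-shared scheme* acts as follows at each step $t$.

1. Using $\mathcal H_t$, it selects a possibly empty family of disjoint groups, each with at least $b$ agents. At $t=1$ the groups cover all agents.
2. Each selected group receives a *draw* from $\phi(\cdot\mid\mathcal H_t)$. Given $\mathcal H_t$, the draws are independent of each other and of $M^*$.
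3. Each agent $p$ plays $\pi_M(s_t^p)$, where $M$ is the last draw it received.

**Remark 2.1.** A scheme may depend on $\phi$, $n$ and $T$. It may inspect a draw and replace it after one step. It cannot discard a draw without executing it.

**Notations** We write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. The count $N_t(x)$ is the number of plays of the pair $x=(s,a)$ by all agents before step $t$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ and $\tilde\Theta$ also hide powers of $\log(2SAnT)$.

## 3 Lower Bounds

**Construction** The MDP has two *homes* $L,R$, two *porches* $L',R'$, and *nodes* $1,\dots,S-4$ arranged in a binary tree. All agents start at $L$.

| State | Action | Reward | Next state |
|---|---|---|---|
| home $X$ | stay | $3/5$ | $X'$ with probability $\ell_X$, otherwise $X$ |
| home $X$ | enter | $0$ | node $1$ |
| home $X$ | any other | $0$ | the porch of the other home |
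| porch $X'$ | any | $7/10$ | $X$ |
| node $i$ | left, right | $0$ | node $2i$, node $2i+1$ ($L$ if that node does not exist) |
| node $i$ | return | $1$ | $L$ |
| node $i$ | door $j$ | $4/5$ | node $i$ with probability $\theta_j$, otherwise $L$ |

Each node has $A-3$ doors, so there are $m=(S-4)(A-3)$ doors in all. For $S\ge8$ and $A\ge4$ we have $m\ge SA/8$. The only unknowns are $\ell_L$, $\ell_R$ and the $\theta_j$.

Every state is within one deterministic step of a home. From a home, every state is within $\max\{3,1+\log_2S\}$ deterministic steps. So the diameter is at most $2+\log_2S$ for all values of the unknowns.

**Intuition for the $\Omega(\sqrt{bSAnT})$ regret bound** The two homes are so close in gain that the team cannot learn which is better. A fresh draw therefore tells an agent to leave its home with constant probability, and each draw costs $\Omega(b)$. This part adapts familiar examples of dithering: the bipolar chain of [8], and the two-state example showing that optimism needs phases [13, Chapter 38].

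Each door is a *prize*, meaning $\theta_j\approx1$, with a small probability $q$. A door is tried only under a draw that makes it attractive. A team that makes far fewer than $1/q$ draws therefore misses the prize and loses about $mqnT$ in expectation. A team that makes $1/q$ draws pays about $b/q$. Balancing the two losses gives $\sqrt{bmnT}$.

### 3.1 Bayesian Regret Lower Bound under Independent Dirichlet Prior

**Theorem 3.1. (Lower Bound for Every Resampling Schedule)** Let $S\ge8$, $A\ge4$, $1\le b\le n$ and $T\ge1$. There is a prior $\phi\in\Phi(S,A,2+\log_2S)$, whose unknown transition probabilities are independent Beta variables, such that every $b$-shared scheme satisfies
$$\mathrm{BayesRegret}(T,n,\phi)\ge\frac1{600}\min\big\{nT,\sqrt{bSAnT}\big\}.$$
The bound still holds if a group that draws $M$ may adopt any deterministic policy $\pi$ with $\max_s\Delta_M(s,\pi(s))\le\rho:=1/(5000\sqrt{nT})$.

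**Proof Sketch:** We run the scheme in a world with no prize. Let $Q$ be the expected number of draws made there before the posterior separates the homes. The regret in that world is $\Omega(bQ)$, and each door stays untried with probability at least $1/2-qQ$. That probability is unchanged if the door is the only prize. The full proof is in Appendix A.

**Remark 3.1.** Algorithm 2 of [7], as printed, is $n$-shared. Fix $S$ and $A$, and take $T=n^c$ for any integer $c\ge1$. Theorem 3.1 gives regret $\Omega(n\sqrt T)$, whereas Theorems 4.1 and 4.2 of [7] assert $\tilde O(\sqrt{nT})$. Since $c$ is arbitrary, no additive term polynomial in $n$ repairs those statements.

Our prior is an independent Dirichlet prior in which impossible transitions have parameter zero. Zeros are unavoidable if the diameter is to be bounded on the whole support. The optimistic Algorithm 5 of [7] is outside Definition 2.2, and we make no claim about it.

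### 3.2 Bayesian Regret Lower Bound for Arbitrary Algorithms

The other half of the rate is the usual statistical cost. We include the $n$-agent form of the argument of [11] for completeness.

**Theorem 3.2. (Statistical Lower Bound)** Let $S\ge32$, $A\ge4$, $D\ge4\log_2S$ and $T\ge DSA$. For every $n$ there is $\phi\in\Phi(S,A,D)$ under which every concurrent algorithm has Bayesian regret at least $\sqrt{DSAnT}/20000$.

**Proof Sketch:** One of $\Omega(SA)$ actions reaches a rewarding state with probability slightly above $4/D$, and $nT$ samples do not suffice to find it. The full proof is in Appendix B.

## 4 A Matching Upper Bound

**Algorithm** Algorithm 1 keeps the doubling rule of [11, 7] and adds two tests. The first abandons draws whose average gain is too low, in the spirit of optimistic Bayesian sampling [14]. The second ends an epoch when the posterior mean of the optimal gain has risen unusually far. For an epoch $k$ that starts at step $\tau_k$, define
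$$\mu_t=\mathbb E[\lambda^*\mid\mathcal H_t],\qquad \omega_k=\mathbb E[(\lambda^*-\mu_{\tau_k})_+\mid\mathcal H_{\tau_k}].$$
The algorithm does not take $D$ as an input. It assumes access to these posterior expectations, and we do not address the cost of computing them.

---

**Algorithm 1:** Screened Concurrent PSRL

**Data:** prior $\phi$ and integers $n,b,T$. Set $K=SA\log_2(2nT)+1$ and $\delta=\sqrt{bK/(nT)}$. Split the agents into fixed groups with sizes in $[b,2b]$.

**for** epochs $k=1,2,\dots$ **do**

1. Give each group a fresh draw. Let $M_k^p$ be the draw of agent $p$, and let $\bar\lambda_k=\frac1n\sum_p\lambda(M_k^p)$.
2. Call the epoch *accepted* if $\bar\lambda_k\ge\mu_{\tau_k}-\delta$.
3. For $t=\tau_k,\tau_k+1,\dots$, each agent $p$ follows $\pi_{M_k^p}$. End the epoch after step $t$ if any of these holds:
   - (i) the epoch is not accepted;
   - (ii) some pair $x$ played at step $t$ has $N_{t+1}(x)\ge2N_{\tau_k}(x)$;
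   - (iii) $\mu_{t+1}>\mu_{\tau_k}+2\omega_k$.

---

**Why $b$ and $D$ add** The standard analysis charges each agent $D$ for every change of policy, which would produce the product $bD$. Here an epoch that is not accepted lasts one step, so it costs each agent at most $1$. The charge of $D$ applies only to accepted epochs, and their expected number is $\tilde O(SA)$.

### 4.1 Bayesian Regret Bound under General Prior Distribution

**Theorem 4.1. (Upper Bound under General Prior Distribution)** Let $\iota=\ln(12S^2An^3T^3)$. For every $\phi\in\Phi(S,A,D)$, $1\le b\le n$ and $T\ge1$, Algorithm 1 is a $b$-shared scheme with
$$\mathrm{BayesRegret}(T,n,\phi)\lesssim\iota\sqrt{(b+D)SAnT}+\iota\,nDSA+\iota^2DS^2A.$$

**Proof Sketch:** Tests (i) and (iii) keep the average sampled gain in an accepted epoch from falling more than $\delta+2\omega_k$ below the current posterior mean. This avoids the difficulty with random epoch lengths noted in [15]. To bound $\omega_k$, we compare the executed draws with an extra draw that is never executed. An executed draw cannot promise much more than another plausible MDP for long. We quantify this through the variance of the difference of their bias functions, building on [3, 19, 6]. The full proof is in Appendix C.

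### 4.2 The Optimal Rate

**Corollary 4.1. (Price of Sharing)** Let $S\ge32$, $A\ge4$, $D\ge4\log_2S$, $1\le b\le n$ and $T\ge DSA\max\{n,S^2\}$. Then
$$\sup_{\phi\in\Phi(S,A,D)}\ \inf_{b\text{-shared schemes}}\mathrm{BayesRegret}(T,n,\phi)=\tilde\Theta\big(\sqrt{(b+D)SAnT}\big).$$

*Proof.* The condition on $T$ gives $\sqrt{bSAnT}\le nT$, so the lower bound is the larger of those in Theorems 3.1 and 3.2. It also makes $nDSA$ and $DS^2A$ at most $\sqrt{DSAnT}$, so Theorem 4.1 gives the upper bound. $\square$

**Remark 4.1.** The obligation to execute every draw is essential. If the team may redraw until acceptance without acting, it attains $\tilde O(\sqrt{DSAnT}+nDSA+DS^2A)$ for every $b$ (Appendix C.3). Its policies then come from a conditioned posterior rather than from the posterior itself.

## 5 Conclusion

In average-reward MDPs, a posterior draw is both a chance to discover a rare opportunity and a disruption to every agent that receives it. Sharing the draw multiplies the disruption without improving the chance. For long horizons this raises the worst-prior regret by a factor $\sqrt{1+b/D}$, up to logarithms, even under the best schedule.

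The lower bound concerns fresh draws and accurate planning. It does not cover draws that are correlated over time, as in seed sampling [8], or discounted planning, as in [18]. The price of sharing for those methods remains to be determined.

# Supplementary Material

## A Proof of the Lower Bound under Shared Samples

Set
$$q=\min\Big\{\frac1{2m},\sqrt{\frac b{25mnT}}\Big\},\qquad w=144nT,\qquad\gamma=\frac1{120\sqrt{nT}}.$$
Under the prior, all unknowns are independent, with
$$\ell_L,\ell_R\sim\mathrm{Beta}(w,w),\qquad\theta_j\sim\mathrm{Beta}(\alpha,\eta-\alpha).$$
The small number $\eta>0$ is fixed in Lemma A.2. Given $\eta$, we choose $\alpha\in(0,\eta)$ so that $\mathbb P(\theta_j\ge1/10)=q$. This is possible because that probability is continuous in $\alpha$, with limits $0$ and $1$ at the endpoints.

An MDP *disfavors* home $X$ if $\ell_Y-\ell_X\ge\gamma$, where $Y$ is the other home. Always staying at $X$ has gain
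$$\lambda_X=\frac7{10}-\frac1{10(1+\ell_X)}\in\Big[\frac35,\frac{13}{20}\Big].$$

### A.1 Useful Lemmas

**Lemma A.1.** (Permitted actions). Suppose $\Delta_M(s,\pi(s))\le\rho$ for all $s$.

(a) If $\theta_j<1/10$ in $M$, then $\pi$ does not use door $j$.

(b) If $M$ disfavors $X$, then $\pi$ does not stay at $X$.

*Proof.* (a) Let door $j$ be at node $i$. Put $v=h_M(i)-h_M(L)$ and $\lambda=\lambda(M)$. Since $\Delta_M(i,\text{return})\ge0$, we have $v\ge1-\lambda$. Hence
$$\Delta_M(i,\text{door }j)=\lambda+(1-\theta_j)v-\tfrac45\ge\tfrac15-\theta_j(1-\lambda)>\tfrac1{10}>\rho.$$

(b) Summing $\Delta_M$ along a trajectory shows that $\pi$ has gain at least $\lambda(M)-\rho$ from every state. If $\pi$ stays at $X$, its gain from $X$ is $\lambda_X$. The derivative of $\lambda_X$ in $\ell_X$ is at least $1/40$. So $\lambda(M)\ge\lambda_Y\ge\lambda_X+\gamma/40>\lambda_X+\rho$, a contradiction. $\square$

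For a set $J$ of doors, *world $J$* has $\theta_j=\mathbf 1\{j\in J\}$, while $\ell_L,\ell_R$ are drawn from the prior. We run the scheme in this world and let it compute its Beta posteriors from $\phi$ as usual. Let $\mathcal R_J$ be its expected regret there. Let $J^*$ be the set of doors with $\theta_j\ge1/10$ in $M^*$.

**Lemma A.2.** (Rounding). For small enough $\eta$, every scheme has Bayesian regret at least $\mathbb E[\mathcal R_{J^*}]-10^{-4}$.

*Proof.* Obtain $\bar M$ from $M^*$ by replacing each $\theta_j$ with $\mathbf 1\{j\in J^*\}$, and let $\xi$ be the largest change. The change at door $j$ is at most $10\theta_j(1-\theta_j)$, and
$$\mathbb E[\theta_j(1-\theta_j)]=\frac{\alpha(\eta-\alpha)}{\eta(\eta+1)}\le\frac\eta4.$$
Thus $\mathbb E\xi\le3m\eta$.

The runs in $M^*$ and $\bar M$ can be coupled to agree except with probability $nT\xi$. Their expected total rewards therefore differ by at most $(nT)^2\xi$. With $D=2+\log_2S$, every pair satisfies
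$$r(s,a)+P_{\bar M}(s,a)h_{M^*}-h_{M^*}(s)\le\lambda^*+D\xi,$$
which gives $\lambda(\bar M)\le\lambda^*+D\xi$. The total error is at most $3m\eta\,nT(nT+D)$. This does not depend on the scheme and tends to $0$ with $\eta$. $\square$

The next two lemmas concern world $\emptyset$, whose law we denote by $\mathbb P_0$. Let $p_t(X)$ be the posterior probability at step $t$ that $X$ is disfavored. Let $\zeta$ be the first $t\le T$ with $\min_Xp_t(X)<1/4$, and set $\zeta=T+1$ if there is none. A draw is *early* if it is made at a step $t<\zeta$. Let $Q$ be the expected number of early draws.

**Lemma A.3.** (The homes are not separated). We have $\zeta>1$ and $\mathbb P_0(\zeta\le T)\le1/2$.

*Proof.* The $\mathrm{Beta}(w,w)$ density is at most $2\Gamma(w+\frac12)/(\sqrt\pi\,\Gamma(w))\le2\sqrt{w/\pi}$. Hence $p_1(X)\ge\frac12-2\gamma\sqrt{w/\pi}\ge\frac38$, and so $\zeta>1$.

In world $\emptyset$, the scheme's posterior for $(\ell_L,\ell_R)$ is their true conditional law. So $p_t(X)$ is a martingale.

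Generate in advance $nT$ outcomes of the stay action at each home. The history is a function of these outcomes and of independent randomness. One outcome carries mutual information $\mathbb E\,\mathrm{kl}(\ell_X,\frac12)\le4\mathrm{Var}(\ell_X)=1/(2w+1)$ about $(\ell_L,\ell_R)$. The outcomes are conditionally independent, so the information in $\mathcal H_T$ is at most $2nT/(2w+1)\le1/144$.

Pinsker's inequality now gives $\mathbb E_0(p_T(X)-p_1(X))^2\le1/288$. By Doob's inequality, $p_t(X)$ moves by $1/8$ from its initial value with probability at most $64/288$. A union bound over the two homes gives $\mathbb P_0(\zeta\le T)\le4/9$. $\square$

**Lemma A.4.** (Cost of draws). $\mathcal R_\emptyset\ge bQ/205$.

*Proof.* Call a step of an agent *costly* unless it is a stay, a return, or a step from a porch. Let $Z$ be the expected number of costly steps, summed over agents.

Let $\lambda_0=\max\{\lambda_L,\lambda_R\}$, which is at most the optimal gain. Define $g=0$ on homes, $g=\frac7{10}-\lambda_0$ on porches and $g=1-\lambda_0$ on nodes. In world $\emptyset$, the quantity $c(s,a)=\lambda_0+g(s)-r(s,a)-P(s,a)g$ takes the following values.

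| Step | $c(s,a)$ |
|---|---|
| stay at $X$ | $(1+\ell_X)(\lambda_0-\lambda_X)$ |
| return, or from a porch | $0$ |
| enter | $2\lambda_0-1$ |
| other action at a home | $2\lambda_0-7/10$ |
| left or right | $\lambda_0$ or $1$ |
| door | $1/5$ |

So $c\ge0$ always, and $c\ge1/5$ on costly steps. Sum the identity $\lambda_0-r=c+Pg-g(s)$ over agents and steps. Since $g\ge0=g(L)$, we get $\mathcal R_\emptyset\ge Z/5$.

Let $a_{\rm home}$, $a_{\rm node}$ and $a_{\rm porch}$ be the expected numbers of times an agent receives an early draw while in each kind of state. Their sum is at least $bQ$. We bound each in terms of $Z$.

*Homes.* An early draw disfavors the agent's home with conditional probability at least $1/4$. The step is then costly by Lemma A.1(b). Thus $a_{\rm home}\le4Z$. The first step also gives $n\le a_{\rm home}$.

*Nodes.* Every step from a node is costly or is a return, and each return is preceded by its own enter step. Thus $a_{\rm node}\le Z$.

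*Porches.* An early draw received at $X'$ at step $t$ disfavors $X$ with conditional probability at least $1/4$. The agent is at $X$ at time $t+1$. If the draw disfavors $X$, one of three things happens:

- $t+1=\zeta$, which occurs at most once per agent;
- the agent receives an early draw at home at step $t+1$;
- the agent keeps its policy and makes a costly step.

Therefore $a_{\rm porch}/4\le n+a_{\rm home}+Z\le9Z$.

Altogether $bQ\le41Z\le205\,\mathcal R_\emptyset$. $\square$

### A.2 Proof of Theorem 3.1

*Proof.* In world $\emptyset$, the posterior of $\theta_j$ is always $\mathrm{Beta}(\alpha,\eta-\alpha+N)$ for some $N\ge0$, which is stochastically smaller than the prior. Each draw therefore has $\theta_j\ge1/10$ with conditional probability at most $q$. By Lemmas A.1(a) and A.3,
$$\mathbb P_0(\text{door }j\text{ is never played})\ge\tfrac12-qQ.$$
This event has the same probability in world $\{j\}$, because the two worlds differ only at door $j$.

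Now let $J\ne\emptyset$. The optimal gain in world $J$ is at least $4/5$. Pair each step that leaves the tree with the preceding enter step of the same agent. Such a pair has average reward at most $1/2$, and every unpaired step has reward at most $4/5$. So the regret is nonnegative on every trajectory.

If $J=\{j\}$ and door $j$ is never played, every unpaired step has reward at most $7/10$, and the regret is at least $nT/10$. Hence
$$\mathcal R_{\{j\}}\ge\frac{nT}{20}(1-2qQ)_+.$$

Since $mq\le1/2$, we have $\mathbb P(J^*=\emptyset)\ge1/2$ and $\mathbb P(J^*=\{j\})\ge q/2$. With Lemma A.4 this gives
$$\mathbb E[\mathcal R_{J^*}]\ge\frac{bQ}{410}+\frac{mqnT}{40}(1-2qQ)_+\ge\min\Big\{\frac b{820q},\frac{mqnT}{40}\Big\}.$$
By the choice of $q$, the second term is the smaller one. It equals
$$\min\Big\{\frac{nT}{80},\frac{\sqrt{bmnT}}{200}\Big\}\ge\frac1{566}\min\big\{nT,\sqrt{bSAnT}\big\}.$$
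The last minimum is at least $1$, and $\frac1{566}-10^{-4}\ge\frac1{600}$. Lemma A.2 completes the proof. $\square$

## B Proof of the Statistical Lower Bound

*Proof of Theorem 3.2.* Let $d=\lfloor\log_2S\rfloor-1$ and $u=4/D$, so that $u\le1/5$ and $ud\le1$. The states are a complete binary tree of depth $d$ and one goal state. All agents start at the root.

- At an internal node, the first action moves to the left child and the others move to the right child.
- At a leaf, every action is a *trial*. It moves to the goal with probability $u$ and otherwise stays at the leaf.
- At the goal, every action moves to the root with probability $u$ and otherwise stays.

The reward is $1$ at the goal and $0$ elsewhere. There are $m=2^dA\ge\max\{64,SA/4\}$ trials. Call this MDP $M_0$. In $M_j$, the success probability of trial $j$ is raised by $\kappa=\frac1{40}\sqrt{mu/(nT)}$, and $\kappa\le u$ because $T\ge DSA$. The prior is uniform on $M_1,\dots,M_m$. Each of these has diameter at most $2d+2/u\le D$.

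Let $N$ be the total number of trials played, and $N_j$ the number of plays of trial $j$.

**Regret in $M_j$.** Always heading for trial $j$ has gain $\lambda_0=(1+ud+\frac u{u+\kappa})^{-1}\ge1/3$. Let $g=-i\lambda_0$ at nodes $i$ levels above the leaves, and $g=\lambda_0/(u+\kappa)$ at the goal. Then $\lambda_0+g(s)-r-Pg$ equals $\kappa\lambda_0/(u+\kappa)\ge\kappa/(6u)$ at trials other than $j$, and it is zero at all other pairs. Since $g$ is smallest at the root, the expected regret is at least $\frac\kappa{6u}\mathbb E_j[N-N_j]$.

**Number of trials.** Exits from the goal are no more numerous than successful trials, whose expected number is at most $2u\mathbb E_jN$. So the expected number of steps at the goal is at most $2\mathbb E_jN$. The expected number at internal nodes is at most $d(n+2u\mathbb E_jN)$. Hence $nT\le5\mathbb E_jN+dn$. As $d\le T/2$, we get $\mathbb E_jN\ge nT/10$.

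**Plays of the best trial.** The KL divergence from the run in $M_0$ to the run in $M_j$ is $\mathbb E_0[N_j]\,\mathrm{kl}(u,u+\kappa)\le2\kappa^2\mathbb E_0[N_j]/u$. The inequalities of Pinsker and Jensen give
$$\frac1m\sum_j\mathbb E_jN_j\le\frac{nT}m+nT\kappa\sqrt{\frac{nT}{mu}}\le\frac{nT}{20}.$$

The Bayesian regret is therefore at least $\kappa nT/(120u)=\sqrt{mDnT}/9600\ge\sqrt{DSAnT}/20000$. $\square$

## C Proof of the Upper Bound under General Prior

Call a step *regular* if it lies in an accepted epoch and test (ii) does not fire at it. Whether a step is regular is known before its transitions occur. The regular steps of an epoch are consecutive, and each epoch has at most one other step.

For the analysis, we make one extra posterior draw $M_k^\circ$ at the start of each epoch. This *ghost* is never shown to the algorithm. Given $\mathcal H_{\tau_k}$, it is independent of $M^*$ and of the entire run.

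For a quantity $X$ attached to an agent and a step, write
$$\langle X\rangle=\mathbb E\sum_{p=1}^n\ \sum_{t\le T\text{ regular}}X.$$
Inside the brackets we use the following conventions.

- $k$ is the current epoch, $M=M_k^p$, $M^\circ=M_k^\circ$, $s=s_t^p$ and $x=(s,\pi_M(s))$.
- All transition rows are taken at $x$, and $\hat P$ is the empirical row at time $\tau_k$.
- $\varepsilon=\sqrt{\iota/N_{\tau_k}(x)}$, and $\sigma(g)$ is the standard deviation of $g$ under $P^*(x)$.

Finally, set
$$G=2nK,\qquad W=\iota K,\qquad B=\sqrt{DWnT}+DG+DSW.$$

### C.1 Useful Lemmas

**Lemma C.1.** (Feige [9, Theorem 1]). Let $X$ be a finite sum of independent nonnegative random variables, each with mean at most $1$. For every $a>0$, $\mathbb P(X<\mathbb EX+a)\ge\min\{a/(1+a),1/13\}$.

**Lemma C.2.** (Number of epochs). The expected number of accepted epochs is at most $2K$. The expected number of all epochs is at most $2K(13+2b/(n\delta))$.

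*Proof.* Whenever (ii) fires, some count doubles or becomes positive. So it fires at most $K-1$ times.

Condition on $\mathcal H_{\tau_k}$ and on the draws of epoch $k$. This leaves the posterior of $M^*$ unchanged. Thus $(\mu_t-\mu_{\tau_k})_+$, for $t>\tau_k$, is a nonnegative submartingale with mean at most $\omega_k$. By Doob's inequality, (iii) fires in the epoch with probability at most $1/2$. If $\omega_k=0$, it almost surely does not fire.

Every accepted epoch except possibly the last ends through (ii) or (iii). Their number $K_{\rm acc}$ therefore satisfies $\mathbb EK_{\rm acc}\le K+\frac12\mathbb EK_{\rm acc}$, which proves the first claim.

Suppose group $i$ has $n_i$ agents and draws an MDP with gain $\lambda_i$. Given $\mathcal H_{\tau_k}$, apply Lemma C.1 to the variables $n_i(1-\lambda_i)/(2b)\in[0,1]$, with $a=n\delta/(2b)$. It shows that each epoch is accepted with conditional probability at least $(13+1/a)^{-1}$. This proves the second claim. $\square$

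**Lemma C.3.** (Summation). We have $\langle\varepsilon^2\rangle\le W$. Moreover, if $\chi\in\{0,1\}$ and a function $g$ with values in $[0,c]$ are determined by $(M^*,M,M^\circ)$, then
$$|\langle\chi\,(g(s)-P^*g)\rangle|\le cG,\tag{C.1}$$
$$\langle\chi\,\sigma^2(g)\rangle\le c^2G+2c\,\langle\chi\,(g(s)-P^*g)_+\rangle.\tag{C.2}$$

*Proof.* Suppose $x$ is played $v>0$ times in the regular steps of epoch $k$. Then $v<N:=N_{\tau_k}(x)$, so $v/N\le\log_2(1+v/N)$. Summed over epochs, these terms total at most $\log_2(nT)$ for each $x$. Hence $\langle\varepsilon^2\rangle\le W$.

Given $M^*$, the history, and the draws and ghosts made so far, the agent's next state has law $P^*(x)$. So we may replace $P^*g$ by $g(s_{t+1}^p)$ in (C.1). The sum then telescopes for each agent and accepted epoch, and Lemma C.2 gives (C.1).

For (C.2), write
$$\sigma^2(g)=\big(P^*g^2-g(s)^2\big)+\big(g(s)-P^*g\big)\big(g(s)+P^*g\big)$$
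and apply (C.1) to $g^2$. $\square$

**Lemma C.4.** (Concentration). With probability at least $1-1/(nT)$, the following hold at every regular step, for every agent, every $M'\in\{M,M^\circ,M^*\}$ and every $g$ with values in $[0,2D]$:
$$|(P_{M'}-\hat P)h_{M'}|\le2\varepsilon\sigma(h_{M'})+9DS\varepsilon^2,\tag{C.3}$$
$$|(\hat P-P^*)g|\le\sqrt{2S}\,\varepsilon\sigma(g)+2DS\varepsilon^2.\tag{C.4}$$

*Proof.* Call $M'$ *plausible* at time $t$ if, for every pair with a positive count and every state $s'$,
$$|(P_{M'}-\hat P)h_{M'}|\le\varepsilon\sqrt{2\mathrm{Var}_{P_{M'}}(h_{M'})}+D\varepsilon^2,\qquad|P_{M'}(s')-\hat P(s')|\le\varepsilon\sqrt{2P_{M'}(s')}+\varepsilon^2.$$
Here $\hat P$ and $\varepsilon$ are computed at time $t$.

Given $M^*$, the successive transitions from each pair can be generated in advance as an i.i.d. sequence, and $h_{M^*}$ is fixed. Bernstein's inequality and a union bound show that $M^*$ is implausible at some time with probability at most $4S^2AnTe^{-\iota}$.

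A draw or ghost made at time $t$ has the same conditional law as $M^*$. So, for each time and each group or ghost, the same bound holds for the probability that a draw is made and is implausible at that time. There are at most $3nT$ bad events in all. Their union has probability at most $1/(nT)$, and we work outside it.

The second plausibility condition implies $|\sqrt{P_{M'}(s')}-\sqrt{\hat P(s')}|\le2\varepsilon$. Otherwise the sum of the two roots would exceed $2\varepsilon$, and dividing the condition by that sum would bound their difference by $(\sqrt2+\frac12)\varepsilon<2\varepsilon$.

Applying this to both $M'$ and $M^*$ gives $P_{M'}(s')\le2P^*(s')+32\varepsilon^2$. Hence
$$\mathrm{Var}_{P_{M'}}(h_{M'})\le\sum_{s'}P_{M'}(s')\big(h_{M'}(s')-P^*h_{M'}\big)^2\le2\sigma^2(h_{M'})+32SD^2\varepsilon^2.$$
The first plausibility condition now gives (C.3).

For (C.4), replace $g$ by $g-P^*g$, apply the second condition for $M^*$ to each coordinate, and use the Cauchy–Schwarz inequality. $\square$

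**Lemma C.5.** (Comparison). Take $M'=M^*$ throughout, or $M'=M^\circ$ throughout. Let $\chi\in\{0,1\}$ be determined by $(M,M')$, and let
$$z=\lambda(M)-\lambda(M')+\Delta_{M'}(x).$$
Then $\langle\chi z_+\rangle\lesssim B+\langle\chi z_-\rangle$.

*Proof.* All brackets in this proof include the factor $\chi$. Define
$$f=h_M-h_{M'}+D\in[0,2D],\qquad e_0=(P_M-P^*)h_M,\qquad e=e_0-(P_{M'}-P^*)h_{M'}.$$
Since $\Delta_M(x)=0$, the definition of $\Delta$ gives
$$h_M(s)-P^*h_M=r(x)-\lambda(M)+e_0,\qquad f(s)-P^*f=e-z.\tag{C.5}$$

We can also write
$$e=(P_M-\hat P)h_M-(P_{M'}-\hat P)h_{M'}+(\hat P-P^*)f.$$
Using $\sigma(h_{M'})\le\sigma(h_M)+\sigma(f)$, we obtain on the event of Lemma C.4
$$|e_0|\le4\sqrt S\,\varepsilon\sigma(h_M)+11DS\varepsilon^2,\qquad|e|\le4\varepsilon\sigma(h_M)+4\sqrt S\,\varepsilon\sigma(f)+20DS\varepsilon^2.$$
Outside that event both quantities are at most $2D$, which adds at most $2D$ to their brackets.

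Put $Y=\langle\sigma^2(h_M)\rangle$, $V=\langle\sigma^2(f)\rangle$ and $U=\langle|e|\rangle$. The Cauchy–Schwarz inequality and $\langle\varepsilon^2\rangle\le W$ yield
$$\langle|e_0|\rangle\lesssim\sqrt{SWY}+DSW,\qquad U\lesssim\sqrt{WY}+\sqrt{SWV}+DSW.\tag{C.6}$$

**Bound on $Y$.** By (C.2), (C.5) and (C.6),
$$Y\lesssim D^2G+DnT+D\sqrt{SWY}+D^2SW.$$
Solving gives $Y\lesssim DnT+D^2G+D^2SW$. Therefore $\sqrt{WY}\lesssim B$.

**Bound on $U$.** By (C.2) and (C.5), $V\le4D^2G+4D(U+\langle z_-\rangle)$. Substitute this into (C.6). Since $D\sqrt{SWG}\le B$ and $DSW\le B$, we get
$$U\lesssim B+\sqrt{B\,(U+\langle z_-\rangle)}.$$
Hence $U\lesssim B+\langle z_-\rangle$.

Finally, (C.1) and (C.5) give $\langle z\rangle\le U+2DG$. Adding $\langle z_-\rangle$ to both sides proves the lemma. $\square$

### C.2 Proof of Theorem 4.1

*Proof.* Apply Lemma C.5 with $\chi=\mathbf 1\{\lambda(M)\ge\lambda(M')\}$. When $\chi=1$, we have $z\ge\lambda(M)-\lambda(M')\ge0$. Therefore
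$$\langle(\lambda(M)-\lambda(M^\circ))_+\rangle\lesssim B,\qquad\langle(\lambda(M)-\lambda^*)_+\rangle\lesssim B.\tag{C.7}$$

**Spread of the posterior.** Given $\mathcal H_{\tau_k}$, the variable $\lambda(M^\circ_k)-\mu_{\tau_k}$ has mean zero, so its positive and negative parts both have mean $\omega_k$. It is also independent of the number of regular steps in the epoch. The acceptance test, convexity and (C.7) give
$$\langle\omega_k\rangle=\langle(\mu_{\tau_k}-\lambda(M^\circ))_+\rangle\le nT\delta+\langle(\bar\lambda_k-\lambda(M^\circ))_+\rangle\lesssim nT\delta+B.$$

**Shortfall of the sampled gains.** Given $\mathcal H_t$, the current draws and the regularity of step $t$ are independent of $M^*$. At a regular step, tests (i) and (iii) ensure that $\mu_t\le\bar\lambda_k+\delta+2\omega_k$. Thus
$$\langle\lambda^*-\lambda(M)\rangle=\langle\mu_t-\bar\lambda_k\rangle\le nT\delta+2\langle\omega_k\rangle.$$
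Adding the second bound in (C.7), we obtain
$$\langle(\lambda^*-\lambda(M))_+\rangle\lesssim nT\delta+B.\tag{C.8}$$

**Regular steps.** Apply Lemma C.5 with $M'=M^*$ and $\chi=1$. Here
$$z_-\le(\lambda^*-\lambda(M))_+,\qquad\Delta_{M^*}(x)\le z_++(\lambda^*-\lambda(M))_+.$$
So (C.8) gives $\langle\Delta_{M^*}(x)\rangle\lesssim nT\delta+B$. By (C.1) with $g=h_{M^*}$,
$$\langle\lambda^*-r(x)\rangle\le\langle\Delta_{M^*}(x)\rangle+DG\lesssim nT\delta+B.$$

**Other steps.** Each epoch has at most one step that is not regular, and this step costs each agent at most $1$. By Lemma C.2, the expected total cost of these steps is at most $26nK+4bK/\delta$.

Our choice of $\delta$ gives $nT\delta=bK/\delta=\sqrt{bKnT}$. Hence
$$\mathrm{BayesRegret}(T,n,\phi)\lesssim\sqrt{bKnT}+B.$$
Substituting $K\lesssim SA\iota$ proves the theorem. $\square$

### C.3 Proof of Remark 4.1

*Proof.* Take $\delta=1/(nT)$, and at the start of each epoch redraw until acceptance without acting. The accepted draws are still independent of $M^*$ given the history. Every epoch is now accepted, so at most $K$ steps are not regular.

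As in Lemma C.2, each attempt succeeds with probability at least $1/(13+2bT)$. Conditioning on acceptance therefore multiplies the probability of an implausible draw by at most $13+2bT$. Adding $\ln(13+2bT)$ to $\iota$ restores Lemma C.4.

The remaining arguments are unchanged. They give regret $\lesssim nK+1+B=\tilde O(\sqrt{DSAnT}+nDSA+DS^2A)$. $\square$
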